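# The Learning Coefficient of Softmax Gating Gaussian Mixture of Experts Is Sublinear in the Number of Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Parameter rates in over-fitted softmax gating Gaussian mixtures of experts are derived by confining a Hellinger ball around the truth to a sublevel set of a Voronoi loss. We determine how strong any such inequality can be by computing the volume of the ball. With $k$ fitted experts and $d$ covariates, its volume exponent is of order $k^{(d+1)/(d+2)}$. The Voronoi loss of Nguyen, Nguyen and Ho has an exponent that is bounded in $k$. We find the leading constant exactly for $d\le 9$, and within 6% for every $d$. Under covariate-free gating the exponent is linear in $k$. Two consequences follow. The posterior error of the expert slopes is at least $n^{-O(k^{-1/(d+2)})}$, compared with at most $n^{-1/4+o(1)}$ under covariate-free gating. For large $k$, the Bayes factor selects softmax gating even when the true gate ignores the covariate.

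## 1 Introduction

A mixture of experts [1] combines simple regression models with weights that depend on the covariate. The number of experts is seldom known and is often over-specified. Many parameter values then fit the data equally well, and this paper measures how many.

For ordinary mixtures, over-fitting has been studied in two ways. The first bounds the worst parameter error compatible with a given density error [2, 3]. The second, Watanabe's singular learning theory [4], studies the volume of the compatible parameters. The exponent of this volume, called the learning coefficient, governs the marginal likelihood. Exact values are known for univariate location mixtures [5] and for one-input tanh networks, where they grow like the square root of the width [6]. For many other models only upper bounds are available [7, 8].

For Gaussian mixtures of experts, the literature has followed the first way. Ho, Yang and Jordan [9] obtained the rate $n^{-1/4}$ for expert slopes under covariate-free gating. Nguyen, Nguyen and Ho [10] found that a softmax gate interacts with linear experts through partial differential equations. They proposed a Voronoi loss $\mathcal D_2$ whose exponents $\bar r(m)$ come from a polynomial system. Zhang and Zhang [11] proved that $\bar r(m)=2m$. They also showed that the inequality for $\mathcal D_2$ fails on the full parameter class, because replicating every expert can leave the density unchanged. Bariletto et al. [12] obtained posterior rates $n^{-1/4}$, up to logarithms, for strongly identifiable experts, a class that excludes linear ones. None of these works determines the volume, and we know of no earlier computation of its order.

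**Problem setting:** We observe i.i.d. pairs $(X_i,Y_i)\in\mathbb R^d\times\mathbb R$, $i\le n$. The covariate is bounded, and its law dominates a positive multiple of Lebesgue measure on some cube. The model is
$$
g_G(y|x)=\frac{\sum_{i=1}^k w_i\,U(x,y;\theta_i)}{\sum_{i=1}^k w_i e^{\beta_i^\top x}},\qquad U(x,y;\theta)=e^{\beta^\top x}f(y|a^\top x+b,\sigma),
$$
where $f(\cdot|\mu,\sigma)$ is the normal density with mean $\mu$ and variance $\sigma$. Each $\theta_i=(\beta_i,a_i,b_i,\sigma_i)$ lies in a compact box $\Omega\subset\mathbb R^{2d+1}\times(0,\infty)$, and $w_i$ is the exponential of the gating bias. Only ratios of weights matter, so we take
$$
G=(w_i,\theta_i)_{i\le k}\in\Xi_k:=((0,1]\times\Omega)^k .
$$
The truth $G_*$ has $k_*\le k$ experts, with each $\theta_j^*$ interior to $\Omega$.

**Learning coefficient:** Let $h$ be the Hellinger distance, and put
$$
H(G)^2=\mathbb E_X h^2\big(g_G(\cdot|X),g_{G_*}(\cdot|X)\big),\qquad B_\varepsilon=\{G\in\Xi_k:H(G)\le\varepsilon\}.
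$$
Let $\lambda_k^-$ and $\lambda_k^+$ be the lower and upper limits of $\log\operatorname{vol}(B_\varepsilon)/(2\log\varepsilon)$ as $\varepsilon\to0$. An inequality $H\gtrsim\mathcal D$ places $B_\varepsilon$ inside $\{\mathcal D\lesssim\varepsilon\}$. Hence no valid loss has sublevel sets with volume exponent above $2\lambda_k^+$.

**Challenges:** There are three.

**(i)** The numerator and denominator of $g_G$ can share an approximate factor depending on $x$, so $B_\varepsilon$ does not shrink to the translates of $G_*$.

**(ii)** A lower bound on the volume needs a regular solution of a large polynomial system, with positive weights.

**(iii)** An upper bound must cover all arrangements of the experts, including nested clusters and clusters along curved sets.

**Main contributions:** The table below collects the results.

**1. Volume.** For every $G_*$ we prove $\lambda_k^\pm\asymp k^{(d+1)/(d+2)}$. For $d\le9$,
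$$
2\lambda_k^\pm\sim c_d\,k^{\frac{d+1}{d+2}},\qquad c_d:=(d+2)\left(\frac{2^d(d+3)}{(d+2)!}\right)^{\frac1{d+2}} .
$$
With one covariate this is $(36k^2)^{1/3}$.

**2. Inference.** Slow slope estimation occurs on almost all of the Hellinger ball and under the posterior. For large $k$, the Bayes factor between softmax and covariate-free gating is inconsistent.

| Set | Exponent of $\varepsilon$ in its volume | Posterior slope error |
|---|---|---|
| $\{\mathcal D_2\le\varepsilon\}$ | at most $(2d+3)k_*$ | not applicable |
| Hellinger ball, softmax gate | $\asymp k^{(d+1)/(d+2)}$ | at least $n^{-O(k^{-1/(d+2)})}$ |
| Hellinger ball, covariate-free gate | at least $k\min(1,d/2)$ | at most $n^{-1/4+o(1)}$ |

**Practical implication:** Marginal likelihood is expected to penalize unnecessary parameters. At a fixed large $k$, however, adding $kd$ unnecessary gating slopes increases it by a power of $n$. A large Bayes factor at such a $k$ therefore does not show that the gate uses the covariate.

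**Organization:** Section 2 relates densities to polynomials. Section 3 states the results and sketches the argument, and Section 4 lists what remains open. The appendices contain the proofs.

**Notation:** We write $D=2d+2$, use multi-indices with $|\alpha|=\sum_i\alpha_i$, and let $V$ denote total variation, so that $h^2\le V\le\sqrt2h$. Constants in $\lesssim$ may depend on $k$, on the model and on fixed auxiliary choices, but not on $\varepsilon$, $n$ or $G$. The slope error is
$$
\mathcal L(G)=\sum_i\pi_i\,\delta(a_i),\qquad \pi_i=\frac{w_i}{\sum_jw_j},\qquad \delta(a)=\min_j\|a-a_j^*\|.
$$

## 2 Background

Define polynomials $P_\nu$, indexed by $\nu=(\alpha,\ell)\in\mathbb N^d\times\mathbb N$, through
$$
E_\theta(x,t):=\exp\big(\beta^\top x+(a^\top x+b)t+\sigma t^2/2\big)=\sum_{\nu}P_\nu(\theta)\,x^\alpha t^\ell .
$$
For $\gamma=(\gamma_\beta,\gamma_a,\gamma_b,\gamma_\sigma)$, put $A\gamma=(\gamma_\beta+\gamma_a,\ |\gamma_a|+\gamma_b+2\gamma_\sigma)$. Then
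$$
P_\nu(\theta)=\sum_{A\gamma=\nu}\frac{\theta^\gamma}{2^{\gamma_\sigma}\gamma!},\qquad\qquad \partial_\theta^\gamma U=2^{-\gamma_\sigma}x^\alpha\,\partial_b^\ell U\quad\text{if }A\gamma=(\alpha,\ell). \tag{1}
$$
These are the polynomials and differential equations of [10]. The $P_\nu$ are linearly independent, since no two share a monomial.

Let $\Phi_G=\sum_iw_iE_{\theta_i}$. The conditional moment generating function of $Y$ is $\Phi_G(x,t)/\Phi_G(x,0)$.

**Proposition 1** (From densities to coefficients). *For every $\eta\in(0,1)$, each Taylor coefficient at the origin of*
$$
\Psi_G(x,t)=\Phi_G(x,t)\Phi_{G_*}(x,0)-\Phi_G(x,0)\Phi_{G_*}(x,t)
$$
*has modulus $\lesssim H(G)^{1-\eta}$ on $\Xi_k$.*

The covariate-free model fixes every $\beta_i=0$, and its volume is taken in the remaining coordinates. The first bound below is a form of the slope bound of [9].

**Proposition 2** (Covariate-free gating). *Suppose that all $\beta_j^*=0$. In the covariate-free model, for every small $\eta>0$, we have $\mathcal L(G)\lesssim H(G)^{1/2-\eta}$, and the set $\{H\le\varepsilon\}$ has volume $\lesssim\varepsilon^{k\min(1,d/2)-\eta}$.*

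Appendices B.1 and B.2 prove these propositions.

## 3 The Learning Coefficient and Its Consequences

### 3.1 Volume of the Hellinger Ball

Put $\chi_d=1$ for $d\le9$, and
$$
\chi_d=\Big[\frac{2d}{d+3}\Big(\frac d{d+1}\Big)^{d+1}\Big]^{1/(d+2)}\quad\text{for }d\ge10 .
$$
The latter sequence increases from $\chi_{10}>0.94$ to $1$.

**Theorem 1.** *There is a constant $C$, depending only on $d$, such that for every $G_*$ and every $k\ge k_0(d,k_*)$,*
$$
\chi_dc_d\,k^{\frac{d+1}{d+2}}-Ck^{\frac d{d+2}}\ \le\ 2\lambda_k^-\ \le\ 2\lambda_k^+\ \le\ c_d\,k^{\frac{d+1}{d+2}}+Ck_*k^{\frac d{d+2}} .
$$

Appendix A.1 derives the theorem from two bounds at finite $k$. For a finite set $\Lambda$ of indices $\nu$, let $N=|\Lambda|$. Let $N_0$ be the number of $\alpha\in\mathbb N^d$ whose degree is at most the largest $|\alpha|$ occurring in $\Lambda$.

**Proposition 3** (Construction). *Fix $s,\tau>0$, write $\langle\nu\rangle=s|\alpha|+\tau\ell$, and let $\Lambda=\{\nu:\langle\nu\rangle<1\}$. If $k\ge2N+2(k_*-1)N_0$, then $\operatorname{vol}(B_\varepsilon)\gtrsim\varepsilon^{\omega}$ for small $\varepsilon$, where*
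$$
\omega=k\big(2ds+(d+3)\tau\big)+\sum_{\nu\in\Lambda,\ \ell\ge1}(1-\langle\nu\rangle)+(2d+5)(k_*-1)N_0 .
$$

We say that $\Lambda$ has *load at most $\kappa$* if there are real vectors $\gamma(\nu)\in[0,\infty)^D$ with $A\gamma(\nu)=\nu$ such that every coordinate of $\sum_{\nu\in\Lambda}\gamma(\nu)$ is at most $\kappa$.

**Proposition 4** (Converse). *If a finite set $\Lambda$ has load at most $\kappa$ and $k>\kappa+(d+2)N$, then $2\lambda_k^-\ge N-N_0$.*

**(i) How far the Voronoi loss can be improved:** In a cell with $m\ge2$ fitted experts, $\mathcal D_2$ raises errors in $(\beta,b)$ to the power $2m$ and errors in $(a,\sigma)$ to the power $m$. It is linear in the errors of singleton cells and of the total cell weights. Placing all surplus experts in one cell gives $\operatorname{vol}\{\mathcal D_2\le\varepsilon\}\gtrsim\varepsilon^{(2d+3)k_*}$ for every $k>k_*$. By Theorem 1, this exponent can be raised to order $k^{(d+1)/(d+2)}$ and no further. A power of the explicit loss $\|F(G)\|$ in Appendix A.3 attains that order, and it is valid on all of $\Xi_k$.

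**(ii) Other distances:** Theorem 1 also holds for $\mathbb E_Xh$, the distance used in [10], and for $\mathbb E_XV$. Both are $\lesssim H$, and Proposition 1 is proved for $\mathbb E_XV$.

**(iii) Compact bias range:** The construction uses weights in some interval $[w_0,1]$, where $w_0>0$ depends on $k$ and $G_*$. For each $k$, Theorem 1 therefore holds on a compact parameter space as in [10], provided the range of the gating biases is long enough.

### 3.2 Slope Estimation and Model Comparison

One might hope to recover the slope exponent $2$ of covariate-free gating by discarding exceptional parameters. For large $k$ this fails even if nearly all of the ball is discarded.

**Corollary 1.** *Let $p\ge1$. Suppose that, for all small $\varepsilon$, the inequality $\sum_i\pi_i\delta(a_i)^p\lesssim H(G)$ holds on a subset of $B_\varepsilon$ of relative volume at least $\varepsilon$. Then*
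$$
p\ \ge\ \frac k{2\lambda_k^++1}\ \ge\ (1-o(1))\frac{k^{1/(d+2)}}{c_d}\qquad(k\to\infty).
$$

Now give each of the two models a prior whose density is bounded above and away from zero. For the softmax model, with prior $\Pi$, let
$$
L_n(G)=\prod_{i\le n}\frac{g_G(Y_i|X_i)}{g_{G_*}(Y_i|X_i)},\qquad Z_n=\int L_n\,d\Pi .
$$
Define $Z_n^0$ in the same way for the covariate-free model with $k$ experts.

**Theorem 2.** *For every $\eta>0$, the following hold as $n\to\infty$.*

*(a) With probability tending to one, $n^{-\lambda_k^+-\eta}\le Z_n\le n^{-\lambda_k^-+\eta}$.*

*(b) The softmax posterior mass of $\{\mathcal L(G)>n^{-\lambda_k^+/k-\eta}\}$ tends to one in probability.*

*(c) Suppose that all $\beta_j^*=0$. The covariate-free posterior mass of $\{\mathcal L(G)\le n^{-1/4+\eta}\}$ tends to one in probability. Moreover, with probability tending to one,*
$$
Z_n/Z_n^0\ \ge\ n^{k\min(1/2,\,d/4)-\lambda_k^+-\eta}.
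$$

Appendix A.4 proves both statements. For large $k$ the last exponent is positive. The Bayes factor then selects the larger model, although the smaller one is correct and estimates the slopes faster.

For example, take $d=k_*=1$, $s=1/12$ and $\tau=1/24$ in Proposition 3. Then $N=156$ and $\omega=k/3+1222/24$. Hence the Bayes factor is inconsistent for every $k\ge312$.

### 3.3 Proof Sketch

**Construction:** We place almost all experts near one true expert, at scales $(\varepsilon^s,\varepsilon^{s+\tau},\varepsilon^\tau,\varepsilon^{2\tau})$. Only the equations with $\ell\ge1$ must be solved. The terms with $\ell=0$ form a common factor, which a few experts near each other true expert can reproduce. A Gaussian identity provides a regular solution with positive weights. This combines the scaling idea of [4, 6] with approximate, bivariate versions of the replication and moment matching in [11].

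**Converse:** The density imposes linear constraints on the weights. Integrating out the weights leaves the reciprocal of the largest minor of the matrix $(P_\nu(\theta_i))$. If this minor is small, the other $k-N$ experts all lie in a small set. We bound that set over $\mathbb C$, where semicontinuity [13] replaces an arbitrary basis of polynomials by the $P_\nu$ themselves. This degeneration is borrowed from work on stability thresholds in algebraic geometry [14]. A recurrence of length $d+2$ then shows that $\prod_\nu P_\nu$ is hardly more singular than a monomial, whose exponents are bounded by the load.

## 4 Discussion

The interaction between gate and experts identified in [10] changes the learning coefficient from linear to sublinear in $k$. Three questions remain.

First, we have not determined the leading constant for $d\ge10$. The two bounds meet when $(d+3)^{d+1}\le3(d+5)^d$, and this fails from $d=10$. Our converse ignores the positivity of the weights, which may matter there.

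Second, Theorem 2(b) is only a lower bound on the posterior slope error, and it says nothing about the maximum likelihood estimator.

Third, we let $\varepsilon\to0$ before $k\to\infty$, and we allow the bias range to depend on $k$. If that range stays fixed as $k$ grows, only the lower bound on $\lambda_k^-$ is proved.

## References

[1] R. Jacobs, M. Jordan, S. Nowlan, G. Hinton. Adaptive mixtures of local experts. *Neural Computation*, 1991.

[2] X. Nguyen. Convergence of latent mixing measures in finite and infinite mixture models. *Ann. Statist.*, 2013.

[3] N. Ho, X. Nguyen. Convergence rates of parameter estimation for some weakly identifiable finite mixtures. *Ann. Statist.*, 2016.

[4] S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.

[5] M. Aoyagi. A Bayesian learning coefficient of generalization error and Vandermonde matrix-type singularities. *Comm. Statist. Theory Methods*, 2010.

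[6] M. Aoyagi, S. Watanabe. Resolution of singularities and the generalization error with Bayesian estimation for layered neural network. *IEICE Trans.*, 2005.

[7] K. Yamazaki, S. Watanabe. Singularities in mixture models and upper bounds of stochastic complexity. *Neural Networks*, 2003.

[8] Y. Kurumadani. Upper bounds for local learning coefficients of three-layer neural networks. arXiv:2603.12785.

[9] N. Ho, C.-Y. Yang, M. Jordan. Convergence rates for Gaussian mixtures of experts. *JMLR*, 2022.

[10] H. Nguyen, T. Nguyen, N. Ho. Demystifying softmax gating function in Gaussian mixture of experts. *NeurIPS*, 2023.

[11] Y. Zhang, Q. Zhang. Solving the Ho–Nguyen conjecture for Gaussian mixtures: applications to mixtures of experts. arXiv:2610.27265.

[12] N. Bariletto, H. Nguyen, N. Ho, A. Rinaldo. On Bayesian softmax-gated mixture-of-experts models. arXiv:2604.20551.

[13] J.-P. Demailly, J. Kollár. Semi-continuity of complex singularity exponents and Kähler–Einstein metrics on Fano orbifolds. *Ann. Sci. École Norm. Sup.*, 2001.

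[14] H. Blum, M. Jonsson. Thresholds, valuations, and K-stability. *Adv. Math.*, 2020.

[15] M. Saito. On real log canonical thresholds. arXiv:0707.2308.

[16] S. Ghosal, J. Ghosh, A. van der Vaart. Convergence rates of posterior distributions. *Ann. Statist.*, 2000.

[17] H. Hironaka. Resolution of singularities of an algebraic variety over a field of characteristic zero. *Ann. of Math.*, 1964.

## A Proofs of Main Results

### A.1 Proof of Theorem 1

In this subsection, implied constants depend only on $d$.

**Step 1: Lattice sums.** Take $s=1/(2r)$, $\tau=1/((d+3)r)$ and $\Lambda=\{\langle\nu\rangle<1\}$. Put $v=2^d(d+3)$ and $K_r=vr^{d+2}/(d+2)!$. Then $N_0=O(r^d)$ and
$$
N=(d+2)K_r/r+O(r^d)=c_dK_r^{\frac{d+1}{d+2}}+O(r^d). \tag{2}
$$
If $\varphi$ is Lipschitz and homogeneous of degree one, comparison with the integral gives
$$
\sum_{\nu\in\Lambda}\varphi(\nu)=K_r\,\mathbb E\varphi(\alpha,\ell)+O(r^{d+1}).
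$$
On the right, the $\alpha_i$ and $\ell$ are independent exponential variables with means $2$ and $d+3$ respectively. In particular, $\sum_\Lambda(1-\langle\nu\rangle)=K_r/r+O(r^d)$.

**Step 2: Upper bound.** Choose $r$ with $K_r=k$. Since $2ds+(d+3)\tau=(d+1)/r$, Proposition 3 gives $2\lambda_k^+\le(d+2)k/r+O(k_*r^d)$ for large $k$. By (2), this is the stated bound.

**Step 3: Lower bound for $d\le9$.** Let
$$
b_d:=\mathbb E\min(|\alpha|,\ell)=(d+3)\Big(1-\Big(\frac{d+3}{d+5}\Big)^d\Big).
$$
Then $b_d\ge d$ exactly when $(d+3)^{d+1}/(d+5)^d\le3$. For $d=1,\dots,9$, this ratio is below $2.67$, $2.56$, $2.54$, $2.57$, $2.63$, $2.70$, $2.80$, $2.90$ and $2.997$ respectively. Set
$$
\gamma_a=\frac d{b_d}\min\Big(1,\frac\ell{|\alpha|}\Big)\alpha,\qquad \gamma_\beta=\alpha-\gamma_a,\qquad \gamma_b=\gamma_\sigma=\frac{\ell-|\gamma_a|}3,
$$
with $\gamma_a=0$ when $\alpha=0$. These entries are nonnegative, and $A\gamma=\nu$. By Step 1 and symmetry in the $\alpha_i$, every coordinate of $\sum_\Lambda\gamma(\nu)$ equals $K_r+O(r^{d+1})$.

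Choose $r$ with $K_r=k-C'k^{(d+1)/(d+2)}$, where $C'$ is large. Proposition 4 applies, and (2) gives the bound.

**Step 4: Lower bound for $d\ge10$.** Take instead
$$
\Lambda=\{\ell\le|\alpha|<2dr/(d+1)\},\qquad \gamma_a=\ell\alpha/|\alpha|,\qquad\gamma_\beta=\alpha-\gamma_a,\qquad\gamma_b=\gamma_\sigma=0,
$$
with $\gamma=0$ when $\alpha=0$. Put $v'=d(2d/(d+1))^{d+1}$. Integration gives $N=v'r^{d+1}/(d+1)!+O(r^d)$ and load at most $v'r^{d+2}/(d+2)!+O(r^{d+1})$. The conclusion of Step 3 follows with $v'$ in place of $v$, and $(v'/v)^{1/(d+2)}=\chi_d$. ∎

### A.2 Proof of Proposition 3

Write $P=(P_\nu)_{\nu\in\Lambda}$.

**Step 1: A regular positive solution.** Define a random increment $\xi=(\beta,a,b,\sigma)\in\mathbb R^D$ as follows. Draw $(a,\sigma)$ uniformly from the ball of radius $1/4$ about $(0,-1)$. Given $(a,\sigma)$, let $(\beta,b)$ be centered Gaussian with the positive definite covariance
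$$
\begin{pmatrix}I_d&-a\\-a^\top&-\sigma\end{pmatrix}.
$$
Then $\mathbb EE_\xi(x,t)=e^{\|x\|^2/2}$. So the vector $\bar P=\mathbb EP(\xi)$ satisfies $\bar P_{\alpha,\ell}=0$ whenever $\ell\ge1$.

This vector is interior to the convex cone generated by $P(\mathbb R^D)$. Otherwise a separating functional would give a nonzero, nonnegative polynomial with mean at most zero. That is impossible, because $\xi$ has a density.

Choose $N$ points whose $P$-vectors span $\mathbb R^N$. Subtract a small multiple of the sum of these vectors from $\bar P$, and apply Carathéodory's theorem to the remainder. This writes $\bar P$ as a strictly positive combination of at most $2N$ vectors $P(\xi_i)$ that span $\mathbb R^N$. By splitting terms, we may use any number $m\ge2N$ of them. The same argument, restricted to the $N_0$ coordinates with $\ell=0$, represents $(\bar P_{\alpha,0})$ with exactly $2N_0$ spanning terms.

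Partition $\{1,\dots,k\}$ into cells $\mathcal A_1,\dots,\mathcal A_{k_*}$, with $|\mathcal A_j|=2N_0$ for $j\ge2$. Consider the functions of $(u_i,\xi_i)_{i\le k}$ given by
$$
R_\nu=\sum_{i\in\mathcal A_1}u_iP_\nu(\xi_i)\qquad(\nu\in\Lambda,\ \ell\ge1),
$$
$$
R_{j,\alpha}=\sum_{i\in\mathcal A_j}u_iP_{\alpha,0}(\xi_i)-\sum_{i\in\mathcal A_1}u_iP_{\alpha,0}(\xi_i)\qquad(j\ge2,\ s|\alpha|<1).
$$
The representations above give a common zero with all $u_i>0$. At this zero the derivative in $u$ is block triangular with surjective diagonal blocks. So the functions form part of a local coordinate system.

Fix a small neighborhood of the zero, and let $S_\varepsilon$ be its subset on which
$$
|R_\nu|\le\varepsilon^{1-\langle\nu\rangle},\qquad |R_{j,\alpha}|\le\varepsilon^{1-s|\alpha|}. \tag{3}
$$
The volume of $S_\varepsilon$ is at least a constant times the product of all the right-hand sides.

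**Step 2: Rescaling.** For $i\in\mathcal A_j$, set $w_i=c_0w_j^*u_i$ and $\theta_i=\theta_j^*+M_j\xi_i$. Here $c_0>0$ is a small constant, and $M_j$ multiplies the four blocks of $\xi_i$ by
$$
(\varepsilon^s,\varepsilon^{s+\tau},\varepsilon^\tau,\varepsilon^{2\tau})\quad\text{if }j=1,\qquad(\varepsilon^s,\varepsilon,\varepsilon,\varepsilon)\quad\text{if }j\ge2 .
$$
For small $\varepsilon$, this affine map sends $S_\varepsilon$ into $\Xi_k$. Each expert in $\mathcal A_1$ contributes $\varepsilon^{2ds+(d+3)\tau}$ to its Jacobian, and each other expert contributes $\varepsilon^{ds+d+2}$. The image therefore has volume $\gtrsim\varepsilon^\omega$.

**Step 3: Density error.** We measure functions of $y$ in $L^2(dy/g_{G_*}(y|x))$, uniformly in $x$. Every fixed derivative of $U$ is bounded in this norm near each $\theta_j^*$. Indeed, $g_{G_*}$ dominates a multiple of the $j$th true expert, and nearby variances are below $3\sigma_j^*/2$.

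Expand $U$ to an order exceeding $1/\min(s,\tau)$. By (1) and (3),
$$
\sum_{i\in\mathcal A_1}u_iU(\theta_i)=\sum_{\nu\in\Lambda}\varepsilon^{\langle\nu\rangle}\Big(\sum_{i\in\mathcal A_1}u_iP_\nu(\xi_i)\Big)x^\alpha\partial_b^\ell U(\theta_1^*)+O(\varepsilon)=z(x)U(\theta_1^*)+O(\varepsilon),
$$
where
$$
z(x)=\sum_{s|\alpha|<1}\varepsilon^{s|\alpha|}x^\alpha\sum_{i\in\mathcal A_1}u_iP_{\alpha,0}(\xi_i).
$$
For small $\varepsilon$, $z$ is bounded away from zero. For $j\ge2$, the second part of (3) gives $\sum_{\mathcal A_j}u_iU(\theta_i)=z(x)U(\theta_j^*)+O(\varepsilon)$ with the same $z$.

Thus the numerator of $g_G$ is $\tilde z(x)g_{G_*}+Q$, where $\tilde z\gtrsim1$ and $Q=O(\varepsilon)$. The denominator is the integral of the numerator over $y$, and $|\int Q\,dy|\lesssim\varepsilon$ by Cauchy–Schwarz. Hence
$$
g_G-g_{G_*}=\frac{Q-g_{G_*}\int Q\,dy}{\tilde z+\int Q\,dy}=O(\varepsilon).
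$$
Our norm dominates the Hellinger distance, so $H(G)\lesssim\varepsilon$. Rescaling $\varepsilon$ by a constant finishes the proof. ∎

### A.3 Proof of Proposition 4

We may assume $N>N_0$. Put $K=\kappa+(d+1)N$ and $P=(P_\nu)_{\nu\in\Lambda}$. Let $\mathcal P$ be the complex span of these polynomials, with the $P_\nu$ declared orthonormal. For a basis $p=(p_1,\dots,p_N)$ of $\mathcal P$, set
$$
\psi_p=\prod_{j=1}^N\big(|p_1|^2+\dots+|p_j|^2\big)^{1/2}.
$$
We use three lemmas, proved in Appendices B.3–B.5.

**Lemma 1.** *For $0<c<1/K$, the function $\prod_{\nu\in\Lambda}|P_\nu|^{-2c}$ is locally integrable on $\mathbb C^D$.*

**Lemma 2.** *For $0<c<1/K$ and compact $\mathcal K\subset\mathbb C^D$, the integral $\int_{\mathcal K}\psi_p^{-2c}$ is bounded uniformly over orthonormal bases $p$.*

**Lemma 3.** *Let $F$ be a nonzero polynomial map with real coefficients, and let $c>0$. If $\|F\|^{-2c}$ is locally integrable on $\mathbb C^M$, then $\|F\|^{-c}$ is locally integrable on $\mathbb R^M$.*

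**Step 1: A polynomial loss.** Let $W\subset\mathbb R^N$ be spanned by the vectors of $\Lambda$-coefficients of the series $x^\alpha\Phi_{G_*}(x,t)/\Phi_{G_*}(x,0)$, for $\alpha\in\mathbb N^d$. At most $N_0$ of these vectors are nonzero. Let $F(G)$ be the projection of $\sum_iw_iP(\theta_i)$ onto $W^\perp$. We have
$$
\Phi_G(x,t)=\Phi_G(x,0)\frac{\Phi_{G_*}(x,t)}{\Phi_{G_*}(x,0)}+\frac{\Psi_G(x,t)}{\Phi_{G_*}(x,0)} .
$$
The first term has its coefficient vector in $W$. Proposition 1 therefore gives
$$
\|F(G)\|\lesssim H(G)^{1-\eta}. \tag{4}
$$

**Step 2: Integrating out the weights.** Let each $w_i$ range over a fixed complex disc, and each $\theta_i$ over a fixed closed polydisc $\mathcal K\subset\mathbb C^D$. We claim that
$$
\operatorname{vol}_{\mathbb C}\{\|F\|\le\varepsilon\}\lesssim\varepsilon^{2(N-N_0)}\qquad(\varepsilon\le1). \tag{5}
$$
By symmetry, it suffices to treat the region where the first $N$ columns give an $N\times N$ minor of largest modulus in $(P(\theta_i))_{i\le k}$. Call this submatrix $\mathbf M$, and put $\Delta=|\det\mathbf M|$. By linear independence, $\Delta>0$ almost everywhere.

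Fix all the $\theta_i$ and $w_{N+1},\dots,w_k$. If $\|F\|\le\varepsilon$, then $\sum_iw_iP(\theta_i)$ lies in a bounded part of the $\varepsilon$-neighborhood of $W\otimes\mathbb C$. That set has volume $\lesssim\varepsilon^{2(N-N_0)}$. So the admissible $(w_1,\dots,w_N)$ have volume $\lesssim\varepsilon^{2(N-N_0)}\Delta^{-2}$.

**Step 3: Integrating out the remaining experts.** By Cramer's rule and maximality, each $i>N$ has $P(\theta_i)=\mathbf Mz_i$, where all entries of $z_i$ have modulus at most one.

Let $s_1\le\dots\le s_N$ be the singular values of $\mathbf M$, with left singular vectors $e_j$. The polynomials $p_j=e_j^*P$ form an orthonormal basis that depends only on $\theta_1,\dots,\theta_N$. They satisfy $|p_j(\theta_i)|\le\sqrt Ns_j$, so
$$
\psi_p(\theta_i)\le N^N\Delta\qquad(i>N).
$$
Take $c=1/(k-N)$, which is less than $1/K$ by hypothesis. By Lemma 2 and Markov's inequality, each such $\theta_i$ lies in a set of volume $\lesssim\Delta^{2c}$. Together they contribute $\lesssim\Delta^2$, which cancels the factor $\Delta^{-2}$ of Step 2. The remaining variables are bounded, so (5) follows.

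**Step 4: Return to real parameters.** By (5), $\|F\|^{-2c'}$ is locally integrable over $\mathbb C$ for every $0<c'<N-N_0$. Lemma 3, Markov's inequality and (4) give $\operatorname{vol}(B_\varepsilon)\lesssim\varepsilon^{(1-\eta)c'}$. Let $\eta\to0$ and $c'\to N-N_0$. ∎

### A.4 Proofs of Corollary 1 and Theorem 2

If $\mathcal L(G)\le\zeta$, then $w_i\delta(a_i)\le k\zeta$ for every $i$. The function $(w\,\delta(a))^{-c}$ is locally integrable for $c<1$. Hence, for every $\eta>0$,
$$
\operatorname{vol}\{\mathcal L\le\zeta\}\lesssim\zeta^{k-\eta}\qquad(\zeta\le1). \tag{6}
$$

**Corollary 1.** On the given subset, Jensen's inequality yields $\mathcal L\lesssim\varepsilon^{1/p}$. By (6), $\varepsilon^{1+2\lambda_k^++\eta}\lesssim\varepsilon^{(k-\eta)/p}$. Let $\varepsilon\to0$ and then $\eta\to0$, and apply Theorem 1. ∎

**Theorem 2.** We first prove two bounds that hold in both models.

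Let $\varepsilon_n=1/(\sqrt n\log n)$. Uniformly on $B_{\varepsilon_n}$, tensorization of the Hellinger distance gives $\mathbb E|L_n(G)-1|\le2\sqrt{2n}\,\varepsilon_n\to0$. Averaging over this ball shows that
$$
Z_n\ge(1-o_P(1))\,\Pi(B_{\varepsilon_n}). \tag{7}
$$

The map $(\pi_i,\theta_i)_i\mapsto g_G$ is Lipschitz in total variation, so Hellinger covering numbers are polynomial in the inverse radius. Let $\varepsilon_n'=n^{-1/2}\log n$. By [16, Theorem 7.1], there are tests $\phi_n$ with $\mathbb E\phi_n\to0$ and $\mathbb E_G(1-\phi_n)\le e^{-c\log^2n}$ whenever $H(G)>\varepsilon'_n$. Since $\mathbb EL_n(G)=1$, Fubini's theorem and Markov's inequality give, for deterministic sets $\mathcal S_n$,
$$
\int_{\mathcal S_n}L_n\,d\Pi=O_P\big(\Pi(\mathcal S_n\cap B_{\varepsilon'_n})+e^{-c\log^2n}\big). \tag{8}
$$

Part (a) follows from (7) and (8).

For (b), take $\mathcal S_n=\{\mathcal L\le n^{-\lambda_k^+/k-\eta}\}$. By (6) and (8), its integral is $O_P(n^{-\lambda_k^+-k\eta/2})$. By (a), this is $o_P(Z_n)$.

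For (c), Proposition 2 and (8) give $Z_n^0=O_P(n^{-k\min(1/2,d/4)+\eta})$ for every $\eta>0$. With (a), this proves the bound on the Bayes factor.

Finally, splitting an atom represents $G_*$ exactly in the covariate-free model. By Lipschitz continuity, its Hellinger balls have at least polynomial prior mass. Then (7) and (8) show that its posterior concentrates on $\{H\le\varepsilon_n'\}$. Proposition 2 bounds $\mathcal L$ on that set. ∎

## B Proofs of Auxiliary Results

### B.1 Proof of Proposition 1

Suppose $\mathbb E_XV(g_G,g_{G_*})\le\varepsilon$. The coefficients are bounded on $\Xi_k$, so we may assume that $\varepsilon$ is small. Let $\mathcal C$ be the cube in the assumption on $X$.

Characteristic functions differ by at most $2V$. Hence the $L^1$ norm of $\Psi_G$ on $\mathcal C\times\mathrm i[-1,1]$ is $\lesssim\varepsilon$. Also, $\Psi_G$ is entire, with $|\Psi_G(z)|\le Ce^{C\|z\|^2}$ uniformly in $G$.

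Cauchy's estimate at radius $\sqrt L$ shows that, for large $L$, $\Psi_G$ differs on $\mathcal C\times\mathrm i[-1,1]$ from its Taylor polynomial of degree $L$ by at most $C^LL^{-L/2}$. Every coefficient of a polynomial of degree $L$ is at most $C^L$ times its $L^1$ norm on this set, as one sees by expanding in tensor Legendre polynomials.

Thus each Taylor coefficient of $\Psi_G$ of degree at most $L$ is bounded by $C_1^L(\varepsilon+L^{-L/2})$, for some $C_1>1$. Take $L=\lfloor\eta\log(1/\varepsilon)/\log C_1\rfloor$. Then $C_1^L\le\varepsilon^{-\eta}$ and $L^{-L/2}=o(\varepsilon)$. Since $\mathbb E_XV\le\sqrt2H$, the claim follows. ∎

### B.2 Proof of Proposition 2

When $\beta=0$, we have $P_{\alpha,|\alpha|}(\theta)=a^\alpha/\alpha!$, and both $\Phi_G(x,0)$ and $\Phi_{G_*}(x,0)$ are constant. By Proposition 1, $|\sum_iw_iQ(a_i)|\lesssim H(G)^{1-\eta}$ for every fixed polynomial $Q$ that vanishes at the true slopes.

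Take $Q(a)=\prod\|a-a_j^*\|^2$, with one factor for each distinct true slope. Then $Q\gtrsim\delta^2$, so
$$
\sum_iw_i\,\delta(a_i)^2\lesssim H(G)^{1-\eta}.
$$
Normalizing the weights and applying Jensen's inequality gives the first claim. The second follows from Markov's inequality, applied to each of the $k$ experts, because $(w\,\delta(a)^2)^{-c}$ is locally integrable for $c<\min(1,d/2)$. ∎

### B.3 Proof of Lemma 1

We work on a bounded subset of $\mathbb C^D$, at points where no coordinate vanishes. Coefficients with a negative index are zero. Write $|\theta|^\gamma=\prod_j|\theta_j|^{\gamma_j}$, the product being over the $D$ coordinates. We first prove that, for every real $\gamma\ge0$ with $A\gamma=(\alpha,\ell)$,
$$
\max_{0\le j\le d+1}|P_{\alpha,\ell-j}(\theta)|\gtrsim|\theta|^\gamma\,|\beta_1\cdots\beta_d|^{d+1}. \tag{9}
$$
In this subsection, $\beta_i$ and $a_i$ denote coordinates of $\beta$ and $a$.

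**Step 1: Normalization.** Let $\mu$ be the least number $\mu\ge\max(|b|,|\sigma|^{1/2})$ such that
$$
\sum_{i:\ |a_i/\beta_i|>\mu}\alpha_i\le\ell .
$$
Put $m_i=\max(|\beta_i|,|a_i|/\mu)$, and define
$$
\beta_i'=\frac{\beta_i}{m_i},\qquad a_i'=\frac{a_i}{\mu m_i},\qquad b'=\frac b\mu,\qquad\sigma'=\frac\sigma{\mu^2},
$$
$$
\varphi(t)=\prod_i(\beta_i'+a_i't)^{\alpha_i}\,e^{b't+\sigma't^2/2}=\sum_j\varphi_jt^j .
$$
The generating function gives $\alpha!\,P_{\alpha,j}(\theta)=m^\alpha\mu^j\varphi_j$. The normalized parameters satisfy:

- $\max(|\beta_i'|,|a_i'|)=1$ for every $i$, and $|b'|,|\sigma'|\le1$;
- $\sum_{i:|\beta_i'|<1}\alpha_i\le\ell$;
- either $\max(|b'|,|\sigma'|)=1$ or $\sum_{i:|a_i'|=1}\alpha_i\ge\ell$.

The last condition follows from the minimality of $\mu$. All three conditions are closed, so they define a compact set.

**Step 2: No long gaps.** We show that $\varphi_{\ell-d-1},\dots,\varphi_\ell$ have no common zero on this compact set.

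Write $\varphi=t^{j_0}\tilde\varphi$, where $j_0=\sum_{i:\beta_i'=0}\alpha_i\le\ell$. Logarithmic differentiation gives
$$
Q_0\tilde\varphi'=Q_1\tilde\varphi,\qquad Q_0=\prod_{i:\beta_i'\ne0}(\beta_i'+a_i't),
$$
where $Q_1$ is a polynomial of degree at most $d+1$. Since $Q_0(0)\ne0$, each coefficient of $\tilde\varphi$ of positive index is a linear combination of the preceding $d+2$ coefficients.

If $\varphi_{\ell-d-1},\dots,\varphi_\ell$ all vanished, then all later coefficients would vanish too. So $\varphi$ would be a nonzero polynomial of degree less than $\ell$. Being a polynomial forces $b'=\sigma'=0$. The third condition then gives $\deg\varphi\ge\ell$, a contradiction.

By compactness, the left side of (9) is $\gtrsim m^\alpha\mu^\ell\min(1,1/\mu)^{d+1}$. The bounds $|\beta_i|\le m_i$, $|a_i|\le m_i\mu$, $|b|\le\mu$ and $|\sigma|\le\mu^2$ give $m^\alpha\mu^\ell\ge|\theta|^\gamma$. Also,
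$$
\mu\le\max\big(|b|,\ |\sigma|^{1/2},\ \max_i|a_i/\beta_i|\big)\lesssim|\beta_1\cdots\beta_d|^{-1}.
$$
This proves (9).

**Step 3: Integration.** Fix $(\beta,a,\sigma)$. Each $P_{\alpha,\ell}$ is then a polynomial of degree $\ell$ in $b$, and $\partial_b^jP_{\alpha,\ell}=P_{\alpha,\ell-j}$.

Let $\rho$ be the minimum of $1$, $|b|$ and the distances from $b$ to the zeros of the $P_\nu$, $\nu\in\Lambda$. Factoring $P_\nu$ in $b$ shows that $|\partial_b^jP_\nu|\lesssim\rho^{-j}|P_\nu|$. So (9) gives
$$
|P_\nu|\gtrsim\rho^{d+1}\,|\theta|^{\gamma(\nu)}\,|\beta_1\cdots\beta_d|^{d+1}.
$$
Multiplying over $\Lambda$ and using the bound on the load, we obtain
$$
\prod_{\nu\in\Lambda}|P_\nu|\gtrsim\Big(\rho\,|\sigma|\prod_i|\beta_ia_i|\Big)^K .
$$
The number of zeros is bounded and $cK<1$. Hence the integral of $\rho^{-2cK}$ over $b$ is bounded uniformly in the other variables. The remaining factors are integrable for the same reason. ∎

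### B.4 Proof of Lemma 2

We use the following theorem of Demailly and Kollár [13, Theorem 0.2]. Suppose that plurisubharmonic functions $\phi_j$ converge to $\phi$ in $L^1_{\rm loc}$, and that $e^{-2c'\phi}$ is integrable near a compact set $\mathcal K$ for some $c'>c$. Then $e^{-2c\phi_j}\to e^{-2c\phi}$ in $L^1$ on a neighborhood of $\mathcal K$.

Each $\log\psi_p$ is plurisubharmonic. If a sequence of bases converges to a basis, these functions converge almost everywhere and are locally uniformly bounded above. By the standard compactness property of plurisubharmonic functions, they converge in $L^1_{\rm loc}$. Note also that an invertible triangular change of basis, which preserves the spans of $p_1,\dots,p_j$, changes $\psi_p$ only by a factor bounded above and away from zero.

**Step 1: A fixed basis.** Choose positive integers $n_0,\dots,n_d$ such that the degrees $\deg\nu=\sum_in_i\alpha_i+n_0\ell$ are distinct on $\Lambda$. For $u>0$, the linear map
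$$
T_u\theta=\big((u^{n_i}\beta_i)_i,\ (u^{n_i+n_0}a_i)_i,\ u^{n_0}b,\ u^{2n_0}\sigma\big)
$$
satisfies $P_\nu\circ T_u=u^{\deg\nu}P_\nu$.

After a triangular change of basis, we may assume that each $p_j$ equals $P_{\nu_j}$ plus terms of lower degree, with the $\nu_j$ distinct. As $u\to\infty$, the bases $(u^{-\deg\nu_j}p_j\circ T_u)_j$ converge to $(P_{\nu_j})_j$. The function $\psi$ of this limit basis is at least $\prod_\nu|P_\nu|$.

Apply Lemma 1 with an exponent $c'\in(c,1/K)$, and then the quoted theorem. It follows that $(\psi_p\circ T_u)^{-2c}$ is integrable on the closed unit ball for all large integers $u$. The images of that ball under $T_u$ exhaust $\mathbb C^D$. Thus $\psi_p^{-2c}$ is locally integrable, for every basis $p$ and every $c<1/K$.

**Step 2: Uniformity.** By Step 1 and the quoted theorem, the map $p\mapsto\int_{\mathcal K}\psi_p^{-2c}$ is finite and continuous. The set of orthonormal bases is compact, so the map is bounded on it. ∎

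### B.5 Proof of Lemma 3

This is the known inequality between real and complex log canonical thresholds; see [15]. We recall the argument.

By [17], the ideal generated by the components of $F$ has a log resolution defined over $\mathbb R$. Near each real point of the resolution there are real analytic coordinates $z$, which extend to complex coordinates. In them, $\|F\|$ is comparable to $|z^m|$ and the modulus of the Jacobian is comparable to $|z^j|$, for some multi-indices $m$ and $j$.

Complex integrability of $\|F\|^{-2c}$ forces $cm_i<j_i+1$ for every $i$. This is exactly the condition for $|z|^{j-cm}$ to be integrable in the real chart. The resolution is proper, so finitely many real charts cover the preimage of any compact subset of $\mathbb R^M$. ∎
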